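\documentclass[letterpaper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,nicefrac}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pref}{\succcurlyeq}
\newcommand{\rd}{\mathit{RD}}
\newcommand{\rsd}{\mathit{RSD}}
\newcommand{\sd}{\mathit{SD}}

\title{Random Dictatorship, Weak Preferences, and Unanimous Improvements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study social decision schemes for weak preferences that are weakly strategyproof with respect to stochastic dominance. With at least four agents and four alternatives, every such scheme that is anonymous, neutral, and \emph{ex post} efficient sometimes returns a lottery to which \emph{all} agents \emph{strictly} prefer one and the same other lottery. With at least 25 agents and seven alternatives, anonymity and neutrality can be replaced by the assumption that the scheme extends random dictatorship. For anonymous and neutral extensions of random dictatorship with at least nine agents and five alternatives, \emph{ex post} efficiency can be dropped.
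\end{abstract}

{\noindent\textbf{JEL Classification Codes:} C6, D7, D8}

\section{Introduction}

By a classic theorem of \citet{Gibb77}, \emph{random dictatorship ($\rd$)} is the only anonymous way of mapping strict preferences over three or more alternatives to lotteries that is \emph{ex post} efficient and strongly strategyproof. It is also efficient with respect to stochastic dominance ($\sd$). Its usual extension to weak preferences, \emph{random serial dictatorship ($\rsd$)}, loses this property \citep{BoMo01}. \citet{BBS16} proved that the loss cannot be avoided: for at least four agents and four alternatives, no anonymous and neutral extension of $\rd$ is $\sd$-efficient and (weakly) $\sd$-strategyproof. \citet{BBEG18} removed the reference to $\rd$ with the help of a computer, and \citet{BrLe25} simplified their proof. The strongest result to date is due to \citet[Theorem~4]{Bran27}. For at least four alternatives, every $\sd$-efficient and $\sd$-strategyproof scheme has a \emph{nominator}, an agent whose favorite alternatives always receive positive total probability, and a decisive coalition of at most three agents. For four or more agents, this excludes all extensions of $\rd$ and all schemes that satisfy equity, a weakening of anonymity. Related impossibilities hold for dichotomous preferences \citep{BMS05,BBPS21}.

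These theorems produce a profile at which \emph{some} agent could be made better off at no cost to the others. The defect of $\rsd$ is more serious: as \citet{BBS16} point out, it can return a lottery that \emph{every} agent would strictly prefer to replace with the same other lottery. The earlier proofs do not show that this is unavoidable. They use improvements that leave some agents indifferent, and they reach large electorates by adding indifferent agents. The distinction matters. Excluding unanimous strict improvements is enough for the dictatorship theorem of \citet{Hyll80} on cardinal schemes, whereas \citet{Bran27} notes that it is not enough for his main theorem on set-valued rules.

We show that the more serious defect is unavoidable as well. For at least four agents and four alternatives, it affects every anonymous, neutral, \emph{ex post} efficient, and $\sd$-strategyproof scheme (Theorem~\ref{thm:main}). This strengthens the theorems of \citet{BBS16} and \citet{BBEG18} on their entire range. For at least seven alternatives, an \emph{ex post} efficient and $\sd$-strategyproof scheme can only avoid the defect if it has between one and 24 nominators (Theorem~\ref{thm:nosym}). From 25 agents and seven alternatives on, this yields Brandt's impossibilities for equitable schemes and for extensions of $\rd$ under a weaker efficiency requirement. Finally, for at least nine agents and five alternatives, the defect affects every anonymous, neutral, and $\sd$-strategyproof extension of $\rd$, whether or not it is \emph{ex post} efficient (Theorem~\ref{thm:pure}). For extensions of $\rd$, the last two theorems also bound every agent's gain from below by an absolute constant.

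\section{Preliminaries}

There are $n$ agents, $N=\{1,\dots,n\}$, and a set $A$ of $m$ alternatives. A \emph{preference profile} $R=({\pref_1},\dots,{\pref_n})$ assigns a complete and transitive relation on $A$ to each agent. We write a relation by listing its indifference classes from best to worst, as in $\{a,d\},b,c$. The first class is the \emph{top class}. For nonempty $X\subseteq A$, the relation $X,A\setminus X$ is denoted by $[X]$, and we abbreviate $[\{x\}]$ and $[\{x,y\}]$ to $[x]$ and $[xy]$. A set of agents \emph{reports} a relation if each of its members does.

A \emph{lottery} $p$ is a probability distribution on $A$, and $p(X)=\sum_{x\in X}p(x)$. It is \emph{supported on} $X$ if $p(X)=1$. A \emph{social decision scheme (SDS)} $f$ maps every profile to a lottery. It is \emph{anonymous} if permuting the agents never changes the lottery, and \emph{neutral} if permuting the alternatives permutes the lottery accordingly. It is \emph{equitable} if, for all agents $i$ and $j$, some permutation of the agents maps $i$ to $j$ and never changes the lottery. Agent $i$ is a \emph{nominator} if his top class has positive probability at every profile.

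If all top classes are singletons, $\rd$ gives each alternative a probability equal to the fraction of agents who rank it first. An \emph{extension of $\rd$} is an SDS that agrees with $\rd$ on all such profiles.

\section{Efficiency and Strategyproofness}

We write $p\pref_i^{\sd}q$ if $p(\{y\colon y\pref_i x\})\ge q(\{y\colon y\pref_i x\})$ for all $x\in A$, and $p\succ_i^{\sd}q$ if, in addition, one of these inequalities is strict. In the latter case, $p$ yields more expected utility than $q$ for every utility function that represents $\pref_i$. An SDS $f$ is \emph{$\sd$-strategyproof} if $f(R')\succ_i^{\sd}f(R)$ never holds when $R'$ differs from $R$ only in the report of agent $i$.

Alternative $x$ \emph{Pareto-dominates} $y$ if all agents weakly prefer $x$ to $y$ and some agent does so strictly. An SDS $f$ is
\begin{itemize}
\item \emph{ex post efficient} if Pareto-dominated alternatives always have probability zero;
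\item \emph{$\sd$-efficient} if there are no $R$ and $q$ with $q\pref_i^{\sd}f(R)$ for all $i$ and $q\succ_i^{\sd}f(R)$ for some $i$;
\item \emph{weakly $\sd$-efficient} if there are no $R$ and $q$ with $q\succ_i^{\sd}f(R)$ for all $i$.
\end{itemize}
The second condition implies the other two, and it excludes more lotteries than both together. For example, let $A=\{a,b,c,d\}$ and
\begin{align*}
\pref_1\colon&\{a,d\},b,c & \pref_2\colon&[cd] & \pref_3\colon&[ab] & \pref_4\colon&[bc].
\end{align*}
No alternative is Pareto-dominated, and no change of lottery benefits both agent~2 and agent~3. Yet $\sd$-efficiency excludes the uniform lottery, because $\nicefrac12\,b+\nicefrac12\,d$ is better for agent~1 and equally good for the others.

By contrast, consider the following relations on $\{a,b,c,d\}$.
\begin{equation}\label{eq:types}
\begin{gathered}
\{a,d\},b,c\qquad \{c,d\},b,a\qquad \{a,b\},d,c\qquad \{b,c\},d,a\\
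d,a,\{b,c\}\qquad d,c,\{a,b\}\qquad [d]
\end{gathered}
\end{equation}
Taking $\varepsilon>0$ from each of $a$ and $c$ and adding $\varepsilon$ to each of $b$ and $d$ is a strict $\sd$-improvement for all seven. Hence, at a profile that only contains relations from \eqref{eq:types}, a weakly $\sd$-efficient SDS gives probability zero to $a$ or to $c$.

\section{The Results}

\begin{theorem}\label{thm:main}
Let $m,n\ge4$. No anonymous, neutral, \emph{ex post} efficient, and $\sd$-strategyproof SDS is weakly $\sd$-efficient.
\end{theorem}

\begin{theorem}\label{thm:nosym}
Let $m\ge7$, and let $f$ be \emph{ex post} efficient and $\sd$-strategyproof.
\begin{enumerate}
\item[(a)] If $f$ is weakly $\sd$-efficient, it has at least one and at most $24$ nominators. In particular, if $n\ge25$, it is neither equitable nor an extension of $\rd$.
\item[(b)] If $n\ge25$ and $f$ is an extension of $\rd$, there are a profile $R$ and a lottery that gives every agent's top class at least $\nicefrac1{196}$ more probability than $f(R)$.
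\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:pure}
Let $m\ge5$ and $n\ge9$, and let $f$ be an anonymous, neutral, and $\sd$-strategyproof extension of $\rd$. There are a profile $R$ and a lottery that gives every agent's top class at least $\nicefrac1{204}$ more probability than $f(R)$. In particular, $f$ is not weakly $\sd$-efficient.
\end{theorem}

Throughout the proofs, $f$ is $\sd$-strategyproof, agents switch their reports one at a time, and $p^k=f(R^k)$. We start with four lemmas, none of which assumes any symmetry. The first is standard. The second is a quantitative form of facts on nominating and decisive coalitions due to \citet[Lemma~1]{BBL22} and \citet[Lemma~3]{Bran27}.

\begin{lemma}\label{lem:moves}
Suppose that some agents switch their reports.
\begin{enumerate}
\item[(a)] Let $X\subseteq B\subseteq A$, and let all lotteries along the way be supported on $B$. If every new report coincides with $[X]$ on $B$, the probability of $X$ does not decrease. If every old report does, it does not increase.
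\item[(b)] If $X$ has probability $1$ at the start and every new report has top class $X$, then $X$ keeps probability $1$.
\item[(c)] If all lotteries along the way are supported on $\{x,y\}$, and each switching agent has the same strict preference between $x$ and $y$ before and after, the lottery does not change.
\end{enumerate}
\end{lemma}

\begin{proof}
An agent whose relation coincides with $[X]$ on $B$ ranks the lotteries on $B$ by the probability of $X$. An agent with top class $X$ strictly prefers every lottery supported on $X$ to every lottery that is not. So if (a) or (b) failed at some switch, this switch or its reverse would be a manipulation. For (c), apply both parts of (a) to each switch.
\end{proof}

We use (a) with $B=A$ without further mention. A profile is a \emph{duel} between $x$ and $y$ if all other alternatives are Pareto-dominated and nobody is indifferent between $x$ and $y$.

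\begin{lemma}\label{lem:power}
Let $m\ge3$ and let $f$ be \emph{ex post} efficient. There is a monotone function $w\colon2^N\to[0,1]$ with $w(G)+w(N\setminus G)=1$ that has the following properties.
\begin{enumerate}
\item[(a)] If $R$ is a duel between $x$ and $y$, and $G$ is the set of agents who prefer $x$ to $y$, then $f(R)(x)=w(G)$.
\item[(b)] If all members of $G$ report the same relation in $R$ and its top class is $X$, then $f(R)(X)\ge w(G)$.
\item[(c)] Let $D\subseteq N$ be nonempty. If the top classes of its members in $R$ have intersection $\{x\}$ and none of them contains $z$, then $f(R)(z)\le w(N\setminus D)$.
\end{enumerate}
In particular, $i$ is a nominator if and only if $w(\{i\})>0$.
\end{lemma}

\begin{proof}
(a) For $G=\emptyset$ and $G=N$, \emph{ex post} efficiency gives the values $0$ and $1$. Fix any other $G$. In a duel between $x$ and $y$, each other alternative is Pareto-dominated by $x$ or by $y$. Let $G$ switch to $x,y,A\setminus\{x,y\}$ and the others to $y,x,A\setminus\{x,y\}$. All intermediate profiles are duels between $x$ and $y$, so the lottery does not change by Lemma~\ref{lem:moves}(c). Thus the probability of $x$ is a number $w_{xy}(G)$ that only depends on $x$, $y$, and $G$.

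Let $z$ be a third alternative and let $G$ report $x,y,A\setminus\{x,y\}$. If the others report $[z]$, we have a duel between $x$ and $z$. If they switch to $[yz]$, we have a duel between $x$ and $y$. Hence $w_{xy}(G)\le w_{xz}(G)$, and exchanging $y$ and $z$ gives equality. So $w_{xy}(G)$ does not depend on $y$. Since $w_{xy}(G)=1-w_{yx}(N\setminus G)$, it does not depend on $x$ either, and we call it $w(G)$.

(b) We may assume that $G\ne\emptyset$ and $X\ne A$. Let $Y$ be the second class of the common relation, and pick $x\in X$ and $y\in Y$. It suffices to treat the case that $N\setminus G$ reports $[A\setminus X]$, as this minimizes the probability of $X$. If $G$ reports $x,y,A\setminus\{x,y\}$ instead of the common relation, we have a duel in which $x$ gets $w(G)$. While $G$ switches back, $y$ Pareto-dominates all alternatives outside $X\cup Y$. So Lemma~\ref{lem:moves}(a) with $B=X\cup Y$ gives the claim. Monotonicity of $w$ follows by applying (b) to the duel in which a superset of $G$ reports $[x]$ and the others report $[y]$.

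(c) Let $N\setminus D$ switch to $[z]$. This does not decrease the probability of $z$. Afterwards, $x$ Pareto-dominates all alternatives outside $\{x,z\}$, so (a) applies.
\end{proof}

For the next two lemmas and Theorem~\ref{thm:main}, it suffices to consider $A=\{a,b,c,d\}$. If there are further alternatives, let all agents put them in an additional last class. They then have probability zero by \emph{ex post} efficiency. The resulting SDS on four alternatives inherits each of the assumed axioms and has the same function $w$.

\begin{lemma}\label{lem:pair}
Let $A=\{a,b,c,d\}$ and let $f$ be \emph{ex post} efficient. Let $M$ be inclusion-minimal with $w(M)>0$, and suppose that $M$ is partitioned into nonempty sets $G$ and $G'$. If $G$ reports $\{a,d\},b,c$ and $G'$ reports $\{a,b\},d,c$, then $a$ has positive probability, whatever the other agents report.
\end{lemma}

\begin{proof}
Suppose that $a$ has probability zero, and let $H=N\setminus M$ switch to $[A\setminus\{a\}]$. Then $a$ still has probability zero, and $b$ Pareto-dominates $c$. So the lottery is supported on $\{b,d\}$, and this remains true when $H$ switches to $[bd]$. This leads to the first of the following profiles.
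\begin{align*}
R^1\colon&& G\colon&\{a,d\},b,c & G'\colon&\{a,b\},d,c & H\colon&[bd]\\
R^2\colon&& G\colon&a,c,d,b & G'\colon&\{a,b\},d,c & H\colon&[bd]\\
R^3\colon&& G\colon&a,c,d,b & G'\colon&a,c,b,d & H\colon&[bd]
\end{align*}
In these profiles and all intermediate ones, $a$ Pareto-dominates $c$. On $\{a,b,d\}$, the reports of $G$ and $G'$ in $R^1$ coincide with $[ad]$ and $[ab]$, respectively. Lemma~\ref{lem:moves}(a) therefore gives
\[
p^2(b)\ge p^1(b)\qquad\text{and}\qquad p^3(d)\ge p^2(d).
\]

We claim that $p^2=p^1$. Fix $j\in G'$. Starting from $R^1$, first let $j$ switch to $b,a,d,c$, and then let $G$ switch to $a,c,d,b$. Since $w(M\setminus\{j\})=0$, Lemma~\ref{lem:power}(c) with $D=H\cup\{j\}$ shows that the lotteries remain supported on $\{b,d\}$. By Lemma~\ref{lem:moves}(c), the final lottery is $p^1$. At the final profile, $j$ can obtain $p^2$ by reporting $\{a,b\},d,c$. We have $p^2(b)\ge p^1(b)$ and $p^1(a)=p^1(c)=p^2(c)=0$. So, under $b,a,d,c$, this is a manipulation unless $p^2=p^1$.

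It follows that $p^3(d)\ge p^1(d)$. The same argument with the roles of $G$ and $G'$ and of $b$ and $d$ exchanged gives $p^3(b)\ge p^1(b)$. Hence $p^3(a)=0$. In $R^3$, let $H$ switch to $[A\setminus\{a\}]$. Then $a$ still has probability zero. But now $c$ Pareto-dominates $b$ and $d$, so this is a duel between $a$ and $c$, in which $a$ has probability $w(M)>0$. This is a contradiction.
\end{proof}

Under $\sd$-efficiency, the next statement is part of Theorem~4 of \citet{Bran27}.

\begin{lemma}\label{lem:nominator}
Let $m\ge4$. If $f$ is \emph{ex post} efficient and weakly $\sd$-efficient, it has a nominator.
\end{lemma}

\begin{proof}
Let $A=\{a,b,c,d\}$ and suppose that $w(\{i\})=0$ for all $i$. We first show that $w$ only takes the values $0$ and $1$. If $0<w(G)<1$, then $G$ and $N\setminus G$ each contain a minimal set of positive value, and both of these sets have at least two members. Split the first into nonempty sets $M_1,M_2$ and the second into nonempty sets $M_3,M_4$. Consider the following profile, in which all remaining agents report $[d]$.
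\begin{align*}
R^4\colon&& M_1\colon&\{a,d\},b,c & M_2\colon&\{a,b\},d,c & M_3\colon&\{c,d\},b,a & M_4\colon&\{b,c\},d,a
\end{align*}
Lemma~\ref{lem:pair} gives $p^4(a)>0$ and, with $a$ and $c$ exchanged, $p^4(c)>0$. Since all reports are from \eqref{eq:types}, this contradicts weak $\sd$-efficiency.

Now split a minimal set of value $1$ into nonempty sets $G_1,G_2$, and let $G_3$ be its complement. Each of these three sets has value $0$, so the union of any two has value $1$. In particular, $G_3\ne\emptyset$. For distinct $i,j\in\{1,2,3\}$ and distinct $x,y\in\{a,b,c\}$, let $v_{ij}(x,y)$ be the probability of $x$ when $G_i$ reports $[x]$, $G_j$ reports $[y]$, and the third set reports $[xy]$. By \emph{ex post} efficiency, $v_{ij}(x,y)+v_{ji}(y,x)=1$. After renaming, we may assume that $v=v_{12}(b,c)$ is the largest of all these numbers, so $v\ge\nicefrac12$. From the profile that defines $v$, let $G_1$ and $G_2$ switch as follows.
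\begin{align*}
R^5\colon&& G_1\colon&a,b,c,d & G_2\colon&c,a,b,d & G_3\colon&[bc]
\end{align*}
By Lemma~\ref{lem:power}(c) with $D=G_2\cup G_3$, the lotteries remain supported on $\{b,c\}$. So $p^5=v\,b+(1-v)\,c$ by Lemma~\ref{lem:moves}(c).

Next, let $G_2$ switch to $[ac]$, and let $K$ be the set of agents who have already done so. The value $w(G_1\cup K)$ changes from $0$ to $1$ exactly once. While it is $0$, Lemma~\ref{lem:power}(c) with $D=(G_2\setminus K)\cup G_3$ shows that the lottery is supported on $\{b,c\}$, so it remains $p^5$. Once it is $1$, the same lemma with $D=G_1\cup K$ shows that the lottery is supported on $\{a,c\}$. At the switch where the value changes, the probability of $c$ must drop below $1-v$. Otherwise, this switch would be a manipulation under $c,a,b,d$, because $v>0$. The later switches cannot raise the probability of $c$ by Lemma~\ref{lem:moves}(a). So $a$ ends up with probability greater than $v$.

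Finally, let $G_1$ switch to $[a]$ and $G_3$ to $[c]$. By Lemma~\ref{lem:power}(c) with $D=G_1\cup G_2$ and Lemma~\ref{lem:moves}(c), the lottery does not change. Hence $v_{13}(a,c)>v$, contrary to the choice of $v$.
\end{proof}

The proof of Theorem~\ref{thm:main} now takes four more profiles. Placing an asymmetric profile between two symmetric ones is an idea of \citet{BBS16}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A=\{a,b,c,d\}$ and suppose that $f$ has all five properties. By Lemma~\ref{lem:nominator} and anonymity, every agent is a nominator. Agents $5,\dots,n$ report $[d]$ throughout.
\begin{align*}
\pref^6_1\colon&\{a,d\},b,c & \pref^6_2\colon&\{c,d\},b,a & \pref^6_3\colon&\{a,b\},d,c & \pref^6_4\colon&\{b,c\},d,a\\
\pref^7_1\colon&d,a,\{b,c\} & \pref^7_2\colon&d,c,\{a,b\} & \pref^7_3\colon&\{a,b\},d,c & \pref^7_4\colon&\{b,c\},d,a
\end{align*}
Both profiles are invariant under exchanging $a$ with $c$, agent~1 with agent~2, and agent~3 with agent~4. So $a$ and $c$ have equal probability in each of them. As all reports are from \eqref{eq:types}, both $p^6$ and $p^7$ are supported on $\{b,d\}$.

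If agents 3 and 4 switch to $[b]$ in $R^6$, then $d$ Pareto-dominates $a$ and $c$. If agents 1 and 2 switch to $[d]$ in $R^7$, then $b$ Pareto-dominates $a$ and $c$. Either way we obtain a duel between $b$ and $d$ in which exactly agents 3 and 4 prefer $b$. Hence $p^6(b)\le w(\{3,4\})$ and $p^7(d)\le1-w(\{3,4\})$, and therefore
\begin{equation}\label{eq:order}
p^6(d)\ge p^7(d).
\end{equation}
The next profile differs from $R^6$ only for agent~2 and from $R^7$ only for agent~1.
\begin{align*}
\pref^8_1\colon&\{a,d\},b,c & \pref^8_2\colon&d,c,\{a,b\} & \pref^8_3\colon&\{a,b\},d,c & \pref^8_4\colon&\{b,c\},d,a
\end{align*}
All reports are again from \eqref{eq:types}, so $p^8(a)=0$ or $p^8(c)=0$. We show that both hold.

Suppose that $p^8(a)>0=p^8(c)$. Agent~2 can obtain $p^6$ at $R^8$, so $p^8(d)\ge p^6(d)$. By \eqref{eq:order}, $p^8(d)\ge p^7(d)$. Together with $p^8(a)>0$, this means that agent~1 can manipulate at $R^7$ by reporting $\pref^8_1$.

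Suppose that $p^8(c)>0=p^8(a)$. If $p^8(d)\le p^7(d)$, agent~1 can manipulate at $R^8$ by reporting $\pref^7_1$. If $p^8(d)>p^7(d)$, he can manipulate at $R^7$ by reporting $\pref^8_1$.

Hence $p^8$ is supported on $\{b,d\}$. Now let agent~4 make this set his top class.
\begin{align*}
\pref^9_1\colon&\{a,d\},b,c & \pref^9_2\colon&d,c,\{a,b\} & \pref^9_3\colon&\{a,b\},d,c & \pref^9_4\colon&\{b,d\},a,c
\end{align*}
By Lemma~\ref{lem:moves}(b), $p^9(a)=0$. The profile $R^9$ is invariant under exchanging $a$ with $b$ and agent~1 with agent~4, so $p^9(b)=0$ as well. Thus agent~3 is not a nominator, a contradiction.
\end{proof}

Without symmetry, we reach one profile along two routes, one of which excludes $a$ and the other $b$. This device also appears in \citet[Section~4.1]{Bran27}. Here it is combined with a counting argument and with improvements that replace three alternatives by two, so that probability is left over for everyone.

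\begin{proof}[Proof of Theorem~\ref{thm:nosym}]
Let $\delta>0$ and suppose that there are 25 pairwise disjoint sets of agents, called \emph{blocks} and numbered once and for all, on each of which $w$ is at least $\delta$. We show that, at some profile, the probability of every agent's top class can be raised by at least $\delta/4$.

Fix an alternative $d$ and a set $B$ of six other alternatives. An \emph{arrangement} is a profile of the following form. One alternative $b\in B$ is distinguished. The blocks are divided into five teams of five blocks, one team for each $z\in B\setminus\{b\}$. One block of team $z$, its \emph{captain}, reports $[zb]$, and the other four report $[zd]$. Agents outside the blocks report $[d]$.

Consider a pair $(R,a)$, where $R$ is an arrangement with distinguished alternative $b$ and $a\in B\setminus\{b\}$. Let $W$ be the captain of team $a$, let $J$ consist of the other four blocks of this team, and let $K$ consist of the other four captains. Define $R'$ by exchanging $a$ and $b$ in all reports and then, for $k=1,\dots,4$, exchanging the reports of the $k$th block of $J$ and the $k$th block of $K$. Then $R'$ is an arrangement with distinguished alternative $a$, and the map $(R,a)\mapsto(R',b)$ is an involution on the set of all such pairs. We claim that
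\begin{equation}\label{eq:routes}
f(R)(a)+f(R')(b)\ge\delta.
\end{equation}
The profiles $R$ and $R'$ only differ on $J$ and $K$. Let $V$ agree with them on all other agents, so that $W$ reports $[ab]$, and let $J$ report $[ad]$ and $K$ report $[bd]$ in $V$. Starting from $R$, let $K$ switch to $[A\setminus\{a\}]$. This does not increase the probability of $a$. Now $d$ Pareto-dominates every alternative outside $\{a,b,d\}$, so $\{b,d\}$ has probability at least $1-f(R)(a)$. Letting $K$ switch to $[bd]$ preserves this bound and leads to $V$. Hence $f(V)(a)\le f(R)(a)$. In the same way, letting $J$ switch in $R'$ first to $[A\setminus\{b\}]$ and then to $[ad]$ shows that $f(V)(b)\le f(R')(b)$. Lemma~\ref{lem:power}(b) gives $f(V)(\{a,b\})\ge w(W)\ge\delta$, which proves \eqref{eq:routes}.

By \eqref{eq:routes}, at least half of all pairs $(R,a)$ satisfy $f(R)(a)\ge\delta/2$. Each arrangement occurs in exactly five pairs. So there is an arrangement $R$, with distinguished alternative $b$ say, in which three alternatives of $B\setminus\{b\}$ have probability at least $\delta/2$. Take $\delta/2$ from each of these three and add $3\delta/4$ to each of $b$ and $d$. Every top class in $R$ contains one of $b$ and $d$ and at most one further alternative. Hence its probability grows by at least $\delta/4$. As every agent has just two indifference classes, this is a strict $\sd$-improvement for everyone.

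For (a), Lemma~\ref{lem:nominator} provides a nominator. If there were 25 nominators, they could serve as blocks, contrary to weak $\sd$-efficiency. Every agent is a nominator under an equitable SDS that has one. The same is true if $f$ extends $\rd$, because duels with strict preferences then show that $w(G)=|G|/n$. For (b), take blocks of size $\lfloor n/25\rfloor$, so that $\delta=\lfloor n/25\rfloor/n\ge\nicefrac1{49}$.
\end{proof}

With anonymity and neutrality, three teams suffice, and \emph{ex post} efficiency is not needed.

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Let $t=\lfloor n/9\rfloor$ and let $a,b,c,d,e$ be distinct alternatives. For each $z\in\{a,c,e\}$, let $t$ agents report $[zb]$ and $2t$ agents report $[zd]$. All remaining agents report $[d]$. Call this profile $R$, and let $p=f(R)$ and $\mu=1-p(\{b,d\})$. By anonymity and neutrality, $p(a)=p(c)=p(e)\le\mu/3$.

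Let the $2t$ agents who report $[cb]$ or $[eb]$ switch to $[bd]$. Then $\{b,d\}$ has probability at least $1-\mu$, and so $a$ has probability at most $\mu$. Up to a permutation of the agents, the new profile is invariant under exchanging $a$ and $b$. Hence $b$ has probability at most $\mu$, and $d$ has probability at least $1-2\mu$. The last bound persists when everyone except the $t$ agents who report $[ab]$ switches to $[d]$. So $\{a,b\}$ now has probability at most $2\mu$, and this remains true when these $t$ agents switch from $[ab]$ to $[b]$. At the resulting profile, $f$ agrees with $\rd$ and gives $b$ probability $t/n$. Thus $\mu\ge t/(2n)\ge\nicefrac1{34}$.

Compared with $p$, the lottery $(p(b)+\mu/2)\,b+(p(d)+\mu/2)\,d$ raises the probability of every top class in $R$ by at least $\mu/2-\mu/3\ge\nicefrac1{204}$. Again, this is a strict $\sd$-improvement for every agent.
\end{proof}

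The bound $m\ge4$ in Theorem~\ref{thm:main} is tight, since $\rsd$ satisfies all of its axioms for up to three alternatives \citep[see][]{BBEG18}. We do not claim that the constants in Theorems~\ref{thm:nosym} and~\ref{thm:pure} are optimal. We also leave open whether the axioms of Theorem~\ref{thm:nosym}(a) force a decisive coalition of bounded size, as $\sd$-efficiency and $\sd$-strategyproofness do.

\end{document}
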